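# Hölder regression on an arbitrary design: one estimator with the optimal rate for every convex monotone loss

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider the estimation of a function on $\mathbf R^d$ from its values at $n$ given points, disturbed by independent Gaussian errors of known variances. The function lies in a known Hölder ball of order $\beta>0$. Nothing is assumed about the points: they may cluster, leave gaps, or lie close to a curve.

On the equidistant grid the optimal rate is $n^{-\beta/(2\beta+d)}$ in $L^p$ and $(\log n/n)^{\beta/(2\beta+d)}$ in the sup-norm (Stone [18]). Oudshoorn [14] attained the latter on $[0,1]$, for $\beta>\frac12$, with a wavelet estimator continued to the end-points as a Taylor polynomial. The lower bound in [14] uses a prior on disjoint bumps, following Korostelev [9] and the ideas of Hájek [7]. Hájek's parametric theorem, however, gives more than a rate: the same estimator and the same priors serve for all bowl-shaped losses. A non-parametric step in this direction was made by Schmidt-Hieber [16], whose truncated wavelet estimator has the optimal rate in every $L^p$, $1\le p\le\infty$, in the white noise model.

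Less is known for irregular designs. The risk at a single point is given by a modulus of continuity (Donoho [3]). On the line, location-dependent sup-norm rates were obtained by Gaïffas [5] and by Schmidt-Hieber and Zamolodtchikov [17] under conditions on the design. Losses integrated against a measure other than the design, known as covariate shift, were studied by Kpotufe and Martinet [10] in classification and by Pathak, Ma and Wainwright [15] in regression. These two papers treat $\beta\le1$ and the worst case over families of pairs of measures. The general results of Juditsky and Nemirovski [8] lose logarithmic factors, and their estimators depend on the loss.

Our aim is a finite-sample counterpart of Hájek's theorem, up to a constant factor. For every design we construct one estimator and one prior such that, **for every convex monotone loss, the maximal risk of the estimator is at most the Bayes risk of the prior with the error multiplied by $C$**. The constant $C$ depends only on $\beta$ and $d$. All weighted sup-norms and all $L^p(\nu)$-norms are covered. It follows that the minimax risk in $L^p(\nu)$ has the order of the $L^p(\nu)$-norm of the pointwise minimax risks. We also determine the order of the quadratic minimax risk under covariate shift for every pair of measures, when the design law is known and the ratio of the Hölder radius to the noise level is bounded. We do not address exact constants or computation.

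The main difficulty arises for $\beta>1$. The design may determine some Taylor coefficients well and others badly, so that no single bandwidth describes the problem at a point (Example 2.5). We therefore carry out a Taylor extrapolation in several stages, each on its own scale. The induction on the number of badly determined directions is modelled on work on Whitney's extension problem (Fefferman [4], Carruth, Frei-Pearson, Israel and Klartag [2]), although no theorem from that theory is used. The lower bound is a mixture of Assouad's hypercubes [1].

The results are stated in Section 2, and Section 3 collects the tools. The estimator is constructed in Section 4 and the proofs are in Section 5.

## 2 Definitions and the model

Let $x_1,\dots,x_n\in\mathbf R^d$ and $\sigma_1,\dots,\sigma_n>0$ be given. We observe

$$y_k=f(x_k)+\sigma_k\xi_k,\qquad k=1,\dots,n, \tag{2.1}$$

with independent standard normal $\xi_k$. Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. Distances in $\mathbf R^d$ are taken in the maximum norm. For $f\in C^m(\mathbf R^d)$ put

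$$[f]=\max_{|\gamma|=m}\sup_{x\ne z}\frac{|\partial^\gamma f(x)-\partial^\gamma f(z)|}{|x-z|^\alpha},\qquad \|f\|_\beta=\max\Big\{[f],\ \max_{|\gamma|\le m}\|\partial^\gamma f\|_\infty\Big\}.$$

The regression function belongs to

$$\mathcal F=\{f:\ \|f\|_\beta\le L\}. \tag{2.2}$$

An estimator $T$ is a real Borel function of the data and of $x\in\mathbf R^d$. The symbols $\lesssim$ and $\asymp$, and the words "a bounded number", refer to constants depending only on $\beta$ and $d$.

**Definition 2.1** *A convex monotone loss is a functional on Borel functions $u:\mathbf R^d\to[0,\infty)$ of the form*

$$\ell(u)=\sup_{(\nu,c)\in\mathcal N}\Big(\int u\,d\nu-c\Big). \tag{2.3}$$

*Here $\mathcal N$ is any family, containing $(0,0)$, of pairs of a finite positive Borel measure $\nu$ and a number $c\ge0$.*

Examples are $u(x)$, $\sup_{x\in\Omega}w(x)u(x)$ with $w\ge0$, and $\|u\|_{L^p(\nu)}$ with $p\ge1$ and $\nu$ $\sigma$-finite. The class is closed under sums, suprema and rescaling of $u$. It is also closed under composition with convex increasing functions that vanish at $0$.

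For a prior $\pi$ on $\mathcal F$, we write $\mathbf E_\pi$ for expectation under the joint law of $f$ and the data. If a loss is not measurable, upper bounds refer to outer expectations and lower bounds to inner expectations.

**Theorem 2.2** *For every $\beta>0$ and $d\ge1$ there is a constant $C=C(\beta,d)$ with the following property. For all $n$, $x_k$, $\sigma_k$ and $L$ there exist an estimator $f^*$ and a prior $\pi$ on $\mathcal F$ such that*

$$\sup_{f\in\mathcal F}\mathbf E_f\,\ell\big(|f^*-f|\big)\ \le\ \inf_T\ \mathbf E_\pi\,\ell\big(C\,|T-f|\big) \tag{2.4}$$

*for every convex monotone loss $\ell$. In particular, $f^*$ is minimax within the factor $C$ for all norms of the form (2.3) simultaneously.*

**Remark.** The estimator has to depend on $\beta$, because pointwise losses are included and adaptation at a point costs a logarithm (Lepski [11]). The proof also allows the functions in the prior to be multiplied by any $c\in(0,1)$, at the price of replacing $C$ by $C/c$. Hence the theorem holds for equivalent Hölder norms, and for the class on $[0,1]$ used in [14].

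Define the modulus

$$\omega_x(t)=\sup\Big\{f(x):\ f\in\mathcal F,\ \sum_k\sigma_k^{-2}f(x_k)^2\le t^2\Big\}.$$

**Corollary 2.3** *In the model (2.1), (2.2) the following hold for every design.*

- a) *For all $1\le p<\infty$ and all $\sigma$-finite Borel measures $\nu$,*
$$R_p(\nu):=\inf_T\sup_{f\in\mathcal F}\Big(\mathbf E_f\int|T-f|^p\,d\nu\Big)^{1/p}\asymp\Big(\int\omega_x(\sqrt p)^p\,d\nu(x)\Big)^{1/p},$$
*and $f^*$ attains this order.*

- b) $\displaystyle\ \sup_{f\in\mathcal F}\mathbf E_f\sup_{x}\frac{|f^*(x)-f(x)|}{\omega_x\big(\sqrt{\log(n+1)}\big)}\lesssim1.$

Consider the grid $x_k=k/n$ with $L=\sigma_k=1$. Taylor's formula and the equivalence of norms on polynomials give $\omega_x(t)\lesssim h^\beta+t/\sqrt{nh}$ for $x\in[0,1]$ and $(m+2)/n\le h\le1$. Thus a) and b) return the two classical rates, for all $\beta>0$.

The same construction applies to a random design.

**Theorem 2.4** *Let the $x_k$ be observed, independent of each other and of the errors, with an arbitrary known law $P$. Let $\sigma_k=\sigma$ and put*
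$$\omega^P_x=\sup\Big\{f(x):\ f\in\mathcal F,\ n\int f^2\,dP\le\sigma^2\Big\}.$$
*Then for every $\sigma$-finite Borel measure $\nu$,*
$$\int(\omega_x^P)^2\,d\nu\ \lesssim\ \inf_T\sup_{f\in\mathcal F}\mathbf E_f\int(T-f)^2\,d\nu\ \lesssim\ \Big(1+\frac{L^2}{\sigma^2}\Big)\int(\omega_x^P)^2\,d\nu .$$

**Example 2.5** Let $d\ge2$, $L=\sigma=1$, and let $P$ be uniform on the slab $[0,1]^{d-1}\times[0,w]$. For $x=(x',s)$ with $x'\in[0,1]^{d-1}$ and $2w\le s\le1$,

$$\omega^P_x\asymp s^\beta+\sum_{j=0}^m s^jh_j^{\beta-j},\qquad h_j=\min\Big\{1,\ (nw^{2j})^{-\frac1{2\beta-2j+d-1}}\Big\}. \tag{2.5}$$

So each normal derivative has its own bandwidth. Take $d=\beta=2$ and $s=n^{-1/5}$. The rate is $n^{-2/5}$ for $w=s/2$, but only $n^{-1/5}$ for $w=n^{-1/2}$. The usual balance $nh^{2\beta}P(B(x,h))\asymp1$, which sees only the masses of balls, predicts $h^\beta\asymp n^{-2/5}$ in both cases.

From now on $L=1$, which is achieved by dividing the data by $L$.

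## 3 Taylor jets and dyadic cubes: a summary

Let $\mathcal C$ be the space of $f\in C^m(\mathbf R^d)$ with $[f]<\infty$. It contains the polynomials of degree at most $m$, whose dimension we call $D$. The jet of $f$ at the point $x$ and the scale $r$ is

$$J_{x,r}f=\big(r^{|\gamma|-\beta}\partial^\gamma f(x)\big)_{|\gamma|\le m}\in\mathbf R^D,$$

and $|f|_{x,r}$ denotes its Euclidean length.

Dyadic cubes are half-open. For a dyadic cube $Q$ with centre $z_Q$ and side $r_Q\le1$, write $J_Q=J_{z_Q,r_Q}$ and $|f|_Q=|f|_{z_Q,r_Q}$. The open concentric cubes of sides $2r_Q$ and $3r_Q$ are the *double* and the *triple* of $Q$. The triple is denoted by $Q^*$. Let $\chi_Q$ be a translate and dilate of a fixed smooth function, with $0\le\chi_Q\le1$, equal to $1$ on $Q$ and to $0$ outside the double.

**Proposition 3.1** *There is $C_1=C_1(\beta,d)\ge1$ such that for $f\in\mathcal C$ and $0<\rho\le r\le1$:*

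(i) $(r/\rho)^\alpha|f|_{x,r}\le|f|_{x,\rho}\le(r/\rho)^\beta|f|_{x,r}$;

(ii) $|f|_{z,r}\le C_1(|f|_{x,r}+[f])$ *if* $|x-z|\le2r$;

(iii) $\|\chi_Qf\|_\beta\lesssim|f|_Q+[f]$.

*Moreover:*

(iv) *if functions $\varphi_j$ vanish outside the members $U_j$ of a locally finite family of disjoint open cubes, then $\|\sum_j\varphi_j\|_\beta\le2\sup_j\|\varphi_j\|_\beta$.*

**Proof.** Part (i) holds because $\alpha\le\beta-|\gamma|\le\beta$, and (ii) is Taylor's formula. By (ii), $|\partial^\gamma f|\lesssim r_Q^{\beta-|\gamma|}(|f|_Q+[f])$ within distance $2r_Q$ of $z_Q$. Leibniz' rule then gives (iii), on treating increments shorter and longer than $r_Q$ separately. In (iv), at most two terms contribute to any increment of a derivative. □

The next fact is known as the three lattice theorem (Lerner and Nazarov [12]).

**Proposition 3.2** *The dyadic cubes of side at most $1$ can be given $3^d$ colours so that the triples of any two cubes of one colour are nested or disjoint.*

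**Proof.** Since $2^j$ is invertible modulo $3$, the triple of a cube of side $2^{-j}$ is a cell of the lattice $c+3\cdot2^{-j}\mathbf Z^d$ for exactly one $c\in\{0,1,2\}^d$. For fixed $c$ these lattices refine each other. □

For a set $A$ of such cubes, let $\max A$ consist of those $R\in A$ whose triple lies in the triple of no other cube of $A$ of the same colour. For every $Q\in A$ there is $R\in\max A$ with $Q^*\subset R^*$. Cubes of $\max A$ of one colour have disjoint triples.

Let $\mu$ be a finite Borel measure on $\mathbf R^d$. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and $\|f\|_U=\|f\mathbf 1_U\|_\mu$.

**Proposition 3.3** *Suppose that a linear functional $\lambda$ and a seminorm $S$, on a space of functions with $\|f\|_U<\infty$, satisfy $|\lambda(f)|\le S(f)+b\|f\|_U$. Then there is $v\in L^2(\mu)$, vanishing outside $U$, with $\|v\|_\mu\le b$ and $|\lambda(f)-\langle v,f\rangle_\mu|\le S(f)$.*

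**Proof.** By the Hahn–Banach theorem, extend $\lambda$ from the pairs $(f,f\mathbf 1_U)$ to all pairs $(f,g)$ with $g\in L^2(\mu|_U)$, keeping the bound $S(f)+b\|g\|_\mu$. Let $v$ represent its restriction to the pairs $(0,g)$. □

## 4 The Estimator and main Theorems

Up to and including Proposition 4.4, $\mu$ is any finite Borel measure. Put $\varepsilon=1/(2C_1)$. We first measure how visible to the design it is to move a jet in $i$ independent directions.

**Definition 4.1** *Let $Q$ be a dyadic cube of side at most $1$ and let $1\le i\le D$. The cost $t_i(Q)$ is the least $t\in\{1,2,4,\dots\}$ for which there is an $i$-dimensional space $V\subset\mathcal C$ on which $J_Q$ is injective and*

$$[F]\le\varepsilon|F|_Q,\qquad\|F\|_{Q^*}\le t\,|F|_Q\qquad(F\in V). \tag{4.1}$$

*We fix one such space for $t=t_i(Q)$ and call it $V_{Q,i}$.*

Polynomials of degree at most $m$ satisfy $[F]=0$ and $\|F\|_{Q^*}\lesssim r_Q^\beta\mu(Q^*)^{1/2}|F|_Q$. Hence all costs are finite, and they equal $1$ if $\mu(Q^*)=0$. There is also a dyadic $r_{\min}\le1$ such that all cubes of side $r_{\min}$ have all costs equal to $1$. Let $\mathcal D$ be the set of dyadic cubes with $r_{\min}\le r_Q\le1$.

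For $R\in\mathcal D$ put

$$s_{R,i}(z)=\sup\{|F(z)|:\ F\in V_{R,i},\ |F|_R\le1\}.$$

The function $s_{R,i}^2$ is the sum of the squares of an orthonormal basis of $V_{R,i}$, so $\|s_{R,i}\|_{R^*}^2\le D\,t_i(R)^2$.

Let $F\in V_{R,i}$, $x\in R^*$ and $r\le r_R$. By Proposition 3.1(ii) and (4.1), $|F|_R\le C_1|F|_{x,r_R}+\frac12|F|_R$. Together with Proposition 3.1(i) this gives

$$|F|_{x,r}\ge\varepsilon\,(r_R/r)^\alpha\,|F|_R. \tag{4.2}$$

In particular $|\cdot|_{x,r}$ is a norm on $V_{R,i}$, and

$$[F]\le|F|_{x,r},\qquad|F(z)|\le\varepsilon^{-1}|F|_{x,r}\,s_{R,i}(z)\quad\text{for all }z. \tag{4.3}$$

Fix an integer $k_0$ with $\varepsilon2^{k_0\alpha}\ge2$. Suppose $Q^*\subset R^*$, $r_Q\le2^{-k_0}r_R$ and $t_i(R)>1$. Then (4.2) gives $|F|_Q\ge2|F|_R$ on $V_{R,i}$, whence $t_i(Q)\le t_i(R)/2$. Therefore:

$$\text{among cubes with nested triples, }t_i\text{ takes each value }t>1\text{ at most }k_0\text{ times.} \tag{4.4}$$

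To each pair $(Q,i)$ we attach two objects. The first plays the part of the empirical wavelet coefficients. It determines the jet up to $i-1$ directions.

**Lemma 4.2** *If $t_i(Q)>1$, there are a subspace $W_{Q,i}\subset\mathbf R^D$ of dimension $i-1$ and an orthogonal projection $\Pi_{Q,i}$ in $L^2(\mu)$ such that*

$$\operatorname{dist}(J_Qf,W_{Q,i})\lesssim[f]+\frac{\|\Pi_{Q,i}f\|_\mu}{t_i(Q)}\qquad(f\in\mathcal C). \tag{4.5}$$

*The range of $\Pi_{Q,i}$ has dimension at most $D$ and consists of functions vanishing outside $Q^*$.*

Here $\Pi_{Q,i}f$ means $\Pi_{Q,i}(f\mathbf 1_{Q^*})$.

The second object plays the part of the wavelets themselves. A *bump for $(R,i)$* is a function $\varphi$ that vanishes outside $R^*$ and satisfies

$$\|\varphi\|_\beta\le1,\qquad\|\varphi\|_\mu\le t_i(R). \tag{4.6}$$

For $j>i$, the cubes whose projections can be disturbed by $V_{R,i}$ are collected in

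$$B_j(R,i)=\{Q\in\mathcal D:\ Q^*\subset R^*,\ t_j(Q)\le\|s_{R,i}\|_{Q^*}\}.$$

**Lemma 4.3** *There are $N=N(\beta,d)$ and, for all $R\in\mathcal D$ and $1\le i\le D$, bumps $\varphi_{R,i,1},\dots,\varphi_{R,i,N}$ for $(R,i)$ such that $H_{R,i}=\sum_l|\varphi_{R,i,l}|$ satisfies:*

(i) $|F(x)|\le|F|_{x,r_Q}H_{R,i}(x)$ *whenever $F\in V_{R,i}$, $x\in Q\in\mathcal D$ and $Q^*\subset R^*$;*

(ii) $H_{Q,j}\le H_{R,i}$ *whenever $j>i$ and $Q\in\max B_j(R,i)$.*

Let $\bar\Phi$ be the standard normal tail function. Choose $\kappa=\kappa(\beta,d)\ge1$ so large that

$$\mathbf P(\chi^2_D>\kappa^2t^2)\le\frac{\bar\Phi(t/2)}{k_0t}\qquad\text{for all }t\ge2. \tag{4.7}$$

For $a\in L^2(\mu)$ define

$$A_i^0=\{Q\in\mathcal D:\ t_i(Q)=1\},\qquad A_i(a)=\{Q\in\mathcal D:\ t_i(Q)>1,\ \|\Pi_{Q,i}a\|_\mu>\kappa\,t_i(Q)\},$$

and the *envelope*

$$Z[a]=\sum_{i=1}^D\Big(\sum_{R\in\max A^0_i}H_{R,i}+\sum_{R\in\max A_i(a)}H_{R,i}\Big). \tag{4.8}$$

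**Proposition 4.4** *There is $C_0=C_0(\beta,d)$ such that, if $\|f\|_\beta\le2$ and $f=a-a'$ in $L^2(\mu)$, then*
$$|f(x)|\le C_0\big(Z[a](x)+Z[a'](x)\big)\qquad\text{for all }x\in\mathbf R^d.$$

We return to the model (2.1). Repeated observations at one point can be replaced by their weighted mean, which is sufficient, so we take the $x_k$ distinct. Put

$$\mu=\sum_k\sigma_k^{-2}\delta_{x_k}.$$

The data $y$ are then an element of $L^2(\mu)$, and the noise $\zeta=y-f$ is a standard Gaussian vector in this space. Only finitely many pairs $(Q,i)$ with $Q\in\mathcal D$ have cost greater than $1$, so $Z[\cdot]$ takes finitely many values. The estimator is

$$f^*(x)=\inf_{g\in\mathcal F}\big\{g(x)+C_0\,Z[y-g](x)\big\}. \tag{4.9}$$

This has the form of McShane's extension formula [13]. It can also be read as an intersection of confidence intervals, as in Goldenshluger and Nemirovski [6].

The estimator is Borel in $(y,x)$. Indeed, $\mathcal F$ is compact under locally uniform convergence, and the value of $Z[y-g]$ is determined by finitely many open or closed conditions. Hence each set $\{f^*<c\}$ is the projection of a $\sigma$-compact set.

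**Theorem 4.5** *In the model (2.1), for every $f\in\mathcal F$ and every value of the noise,*
$$|f^*(x)-f(x)|\le C_0\,Z[\zeta](x)\qquad\text{for all }x\in\mathbf R^d.$$

**Theorem 4.6** *Let $M=2\cdot3^dDN$. In the model (2.1) there is a prior $\pi$ on $\mathcal F$ such that, for every estimator $T$ and every convex monotone loss $\ell$,*
$$\mathbf E\,\ell\big(Z[\zeta]\big)\le\mathbf E_\pi\,\ell\big(4M\,|T-f|\big).$$

Together they give Theorem 2.2 with $C=4MC_0$. The random function $Z[\zeta]$, whose law does not depend on $f$, takes the place of the Gaussian limit in Hájek's theorem.

## 5 Proofs

### 5.1 Proof of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** Put $t=t_i(Q)/2$ and define a seminorm on $\mathbf R^D$ by

$$\|b\|_*=\inf\big\{[f]/\varepsilon+\|f\|_{Q^*}/t:\ f\in\mathcal C,\ J_Qf=b\big\}.$$

Apply John's ellipsoid theorem modulo its kernel. This yields an orthonormal basis $e_1,\dots,e_D$ of $\mathbf R^D$ and numbers $0\le\lambda_1\le\dots\le\lambda_D$ with

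$$\|b\|_*\le\Big(\sum_j\lambda_j^2\langle b,e_j\rangle^2\Big)^{1/2}\le\sqrt D\,\|b\|_* .$$

Suppose $\lambda_i<D^{-1/2}$. Then for $j\le i$ there are $F_j$ with $J_QF_j=e_j$ and $[F_j]/\varepsilon+\|F_j\|_{Q^*}/t\le D^{-1/2}$. By Cauchy–Schwarz their span satisfies (4.1) with this $t$, contrary to the minimality of $t_i(Q)$.

Hence $\lambda_j\ge D^{-1/2}$ for $j\ge i$, and for these $j$

$$|\langle J_Qf,e_j\rangle|\le D[f]/\varepsilon+D\|f\|_{Q^*}/t .$$

Proposition 3.3 gives $v_j$ vanishing outside $Q^*$, with $\|v_j\|_\mu\le D/t$ and

$$|\langle J_Qf,e_j\rangle-\langle v_j,f\rangle_\mu|\le D[f]/\varepsilon .$$

Let $W_{Q,i}$ be the span of $e_1,\dots,e_{i-1}$, and let $\Pi_{Q,i}$ project onto the span of $v_i,\dots,v_D$. Then (4.5) follows. □

**Proof of Lemma 4.3.** A function that vanishes outside $R^*$ and satisfies (4.6) up to a factor $K$ is a sum of $\lceil K\rceil$ equal bumps. So it suffices to find a bounded number of functions that satisfy (4.6) up to constants. We proceed by downward induction on $i$, and finally add zero functions to make the number independent of $i$.

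*Functions for (i).* Let $\mathcal W$ be the finite set of cubes $Q\in\mathcal D$ that are maximal, under inclusion, subject to $Q^*\subset R^*$. The distance from such a cube to the complement of $R^*$ lies between $r_Q$ and $3r_Q$. For the points of its double this distance lies between $r_Q/2$ and $5r_Q$. Cubes of $\mathcal W$ with intersecting doubles therefore have comparable sides, and each double meets a bounded number of others. Thus $\mathcal W$ splits into a bounded number of classes, each with disjoint doubles.

For $Q\in\mathcal W$ let $F_{Q,1},\dots,F_{Q,i}$ be a basis of $V_{R,i}$ that is orthonormal for $|\cdot|_Q$. For each class and each $l\le i$ take the function

$$2C_1\sum_{Q\text{ in the class}}\chi_QF_{Q,l}.$$

It vanishes outside $R^*$. By (4.3) and Proposition 3.1(iii) and (iv), its Hölder norm is $\lesssim1$. By (4.3) its absolute value is $\lesssim s_{R,i}$, so its $L^2(\mu)$-norm is $\lesssim t_i(R)$.

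Let $F$, $x$ and $Q$ be as in (i), and let $Q'\in\mathcal W$ contain $Q$. Proposition 3.1 and (4.3) give

$$|F|_{Q'}\le2C_1|F|_{x,r_{Q'}}\le2C_1|F|_{x,r_Q}.$$

Hence $|F(x)|\le2C_1|F|_{x,r_Q}\sum_l|F_{Q',l}(x)|$. Since $\chi_{Q'}(x)=1$, this proves (i).

*Functions for (ii).* For each $j>i$, each colour and each $l$, take the sum of the $\varphi_{Q,j,l}$ over all $Q\in\max B_j(R,i)$ of that colour. These cubes have disjoint triples inside $R^*$. So the sum has Hölder norm at most $2$, and its squared $L^2(\mu)$-norm is at most

$$\sum_Qt_j(Q)^2\le\sum_Q\|s_{R,i}\|_{Q^*}^2\le D\,t_i(R)^2 .$$

Its absolute value dominates each $|\varphi_{Q,j,l}|$ occurring in it. Summation over $l$ gives (ii). □

### 5.2 Proof of Theorem 4.6

We start with a bound for disjoint bumps. We then split the envelope into $M$ pieces and find a prior for each.

**Lemma 5.1** *Let $\mathcal S\subset\mathcal D$ have disjoint triples. For $R\in\mathcal S$ let $\varphi_R$ vanish outside $R^*$, with $\|\varphi_R\|_\beta\le1$ and $\|\varphi_R\|_\mu\le t_R$. Let $f=\frac12\sum_R\theta_R\varphi_R$ with independent symmetric signs $\theta_R$. Then $f\in\mathcal F$. Moreover, the model can be realized together with independent Bernoulli variables $\eta_R$ of means $w_R=2\bar\Phi(t_R/2)$ so that, for every estimator $T$ and every $x$,*

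$$\mathbf E\big(|T(x)-f(x)|\ \big|\ \eta\big)\ge\tfrac12\sum_R\eta_R|\varphi_R(x)| .$$

**Proof.** The first claim is Proposition 3.1(iv). Given the signs, the observations in different triples are independent. The two possible laws of the observations in $R^*$ have a common part of mass $2\bar\Phi(\|\varphi_R\|_\mu/2)\ge w_R$. They can therefore be written as $w_RP^0_R+(1-w_R)P^\pm_R$.

Take $\eta$ independent of the signs, and draw from $P^0_R$ when $\eta_R=1$ and from $P_R^{\theta_R}$ otherwise. Given $\eta$ with $\eta_R=1$, the sign $\theta_R$ is independent of all the data. For $x\in R^*$ we have $f(x)=\frac12\theta_R\varphi_R(x)$, and the bound follows from the triangle inequality. □

Since $Z[\zeta]$ takes finitely many values, $\mathbf E\,\ell(Z[\zeta])$ is the supremum of the same quantity over the finite subfamilies of $\mathcal N$. We may thus assume that $\mathcal N$ is finite. Then all losses below are measurable, and Jensen's inequality for $\ell$ follows from Fubini's theorem.

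Split (4.8) according to $i$, the colour of $R$, the index $l$ of the bump, and the two inner sums. This writes $Z[\zeta]=Z_1+\dots+Z_M$. For each piece we shall find a prior $\pi_j$, not depending on $\ell$ or $T$, such that

$$\mathbf E\,\ell(Z_j)\le\mathbf E_{\pi_j}\ell(4|T-f|). \tag{5.1}$$

By convexity $\ell(Z[\zeta])\le M^{-1}\sum_j\ell(MZ_j)$. So (5.1), applied to $\ell(M\,\cdot)$, proves the theorem with $\pi=M^{-1}\sum_j\pi_j$.

Fix $i$, $l$ and the colour. Abbreviate $\varphi_R=\varphi_{R,i,l}$ and $t_R=t_i(R)$.

*The deterministic piece.* Apply Lemma 5.1 to the cubes of $\max A_i^0$ of this colour. Here $t_R=1$ and $w_R>\frac12$, so $4\,\mathbf E|T(x)-f(x)|\ge\sum_R|\varphi_R(x)|$. Jensen's inequality gives (5.1).

*The random piece.* The cubes of $\mathcal D$ of this colour with $t_R>1$ form a finite forest under inclusion of triples. Mark each of them independently with probability

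$$q_R=\frac1{2k_0t_R}.$$

Let $\mathcal S$ be the set of maximal marked cubes and, given $\mathcal S$, draw $f$ as in Lemma 5.1. This defines the prior. By (4.4) and (4.7),

$$\sum_{R\text{ in a chain}}q_R\le\tfrac12,\qquad\mathbf P\big(R\in A_i(\zeta)\big)\le q_Rw_R. \tag{5.2}$$

Consider vectors indexed by the forest. Let $X$ be the indicator vector of the maximal cubes that belong to $A_i(\zeta)$. Let $X'$ be the indicator vector of the cubes $R\in\mathcal S$ with $\eta_R=1$. Write $Y\preceq Y'$ if $\mathbf EG(Y)\le\mathbf EG(Y')$ for all real convex functions $G$ on the non-negative orthant that are non-decreasing in each coordinate.

**Lemma 5.2** $X\preceq2X'$.

**Proof.** The relation $\preceq$ is preserved under sums of independent vectors, as one sees by replacing one summand at a time.

Let $X_R$ and $X'_R$ be defined like $X$ and $X'$, but using only the subtree with root $R$. Let $b_R$ be the largest value of $\prod(1-q_Q)^{-1}$ over descending chains starting at $R$. By (5.2), $1\le b_R\le2$. We prove $X_R\preceq b_RX'_R$ by induction from the leaves.

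Let $Y$ and $Y'$ be the sums of the $X_Q$ and of the $X'_Q$ over the children $Q$ of $R$, both zero if $R$ is a leaf. The vector $X_Q$ depends only on the noise in $Q^*$, and the children have disjoint triples. So both sums have independent terms, and the induction hypothesis gives

$$Y\preceq(1-q_R)\,b_R\,Y'.$$

Now $X_R$ equals the unit vector $\mathbf 1_R$ if $R\in A_i(\zeta)$, and equals $Y$ otherwise. We may assume $G(0)=0$. Then $G\ge0$, and $G(cv)\le cG(v)$ for $0\le c\le1$. Whatever the dependence between $Y$ and the event $R\in A_i(\zeta)$, we obtain

$$\begin{aligned}\mathbf EG(X_R)&\le\mathbf P\big(R\in A_i(\zeta)\big)\,G(\mathbf 1_R)+\mathbf EG(Y)\\&\le q_Rw_R\,G(b_R\mathbf 1_R)+(1-q_R)\,\mathbf EG(b_RY')\\&=\mathbf EG(b_RX'_R).\end{aligned}$$

Summing over the roots, whose subtrees are again independent, proves the lemma. □

Take $G(v)=\ell(\sum_Rv_R|\varphi_R|)$. By Lemma 5.2 the left side of (5.1) is at most

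$$\mathbf E\,\ell\Big(2\sum_{R\in\mathcal S}\eta_R|\varphi_R|\Big).$$

By Lemma 5.1 and Jensen's inequality given $(\mathcal S,\eta)$, this is at most $\mathbf E\,\ell(4|T-f|)$. This proves (5.1) and Theorem 4.6. □

### 5.3 Proof of Proposition 4.4 and Theorem 4.5

Call a pair $(R,i)$ *charged* if $H_{R,i}\le Z[a]+Z[a']$. By (4.8) this holds when $R$ belongs to $\max A^0_i$, $\max A_i(a)$ or $\max A_i(a')$. By Lemma 4.3(ii), if $(R,i)$ is charged then so is $(Q,j)$ for all $j>i$ and $Q\in\max B_j(R,i)$.

Fix $x$, and let $Q(\rho)$ be the dyadic cube of side $\rho$ that contains $x$. We shall construct

- dyadic scales $1=\rho_0\ge\rho_1\ge\dots\ge\rho_D\ge r_{\min}$,
- charged pairs $(R_i,i)$ with $Q(\rho_i)^*\subset R_i^*$, for $1\le i\le D$,
- functions $F_i\in V_i$, where $V_i=V_{R_i,i}$ and $V_0=\{0\}$,

such that, with $f_0=f$ and $f_{i+1}=f_i-F_i$,

$$|f_i|_{x,\rho_i}\lesssim1,\qquad|F_i|_{x,\rho_i}\lesssim1\qquad(0\le i\le D). \tag{5.3}$$

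The first bound holds for $i=0$ because $\|f\|_\beta\le2$. The constants may grow at each step, but there are only $D$ steps.

Let $i<D$. Suppose that $\rho_j$ and $R_j$ have been found for $j\le i$, and $F_j$ for $j<i$. By (4.3) we have $[f_i]\lesssim1$.

*The next scale.* Let $\rho_{i+1}$ be the largest dyadic $\rho\le\rho_i$ for which $Q(\rho)$ belongs to one of the sets

$$A^0_{i+1},\qquad A_{i+1}(a),\qquad A_{i+1}(a'),\qquad B_{i+1}(R_j,j)\quad(1\le j\le i). \tag{5.4}$$

It exists because $Q(r_{\min})\in A^0_{i+1}$. Let $A$ be a set in (5.4) that contains $Q(\rho_{i+1})$, and choose $R_{i+1}\in\max A$ with $Q(\rho_{i+1})^*\subset R_{i+1}^*$. The pair $(R_{i+1},i+1)$ is charged.

*The next correction.* If $\rho_{i+1}=\rho_i$, take $F_i=0$. Otherwise put $\rho=2\rho_{i+1}\le\rho_i$ and $Q=Q(\rho)$. This cube lies in none of the sets (5.4). In particular $t=t_{i+1}(Q)>1$, so $\Pi=\Pi_{Q,i+1}$ and $W=W_{Q,i+1}$ are defined, and

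$$\|\Pi f\|_\mu\le\|\Pi a\|_\mu+\|\Pi a'\|_\mu\le2\kappa t .$$

For $1\le j\le i$ we have $Q^*\subset Q(\rho_j)^*\subset R_j^*$. Since $Q\notin B_{i+1}(R_j,j)$, it follows that $\|s_{R_j,j}\|_{Q^*}<t$. By (4.3),

$$\|\Pi F\|_\mu\le\|F\|_{Q^*}\le\varepsilon^{-1}t\,|F|_{x,\rho_j}\qquad(F\in V_j). \tag{5.5}$$

Consequently $\|\Pi f_i\|_\mu\lesssim t$.

The space $\mathbf R\times V_i$ has dimension $i+1$, while $W$ has dimension $i$. Hence there is a pair $(b,F)\in\mathbf R\times V_i$ with $|b|+|F|_{x,\rho_i}=1$ such that the jet $J_Qg$ of $g=bf_i-F$ is orthogonal to $W$. By (4.3) and (5.5), $[g]\lesssim1$ and $\|\Pi g\|_\mu\lesssim t$. Lemma 4.2 now gives

$$|g|_Q=\operatorname{dist}(J_Qg,W)\lesssim1 .$$

By Proposition 3.1(ii), $|g|_{x,\rho}\le K$ for some $K=K(\beta,d)$. Since $F=bf_i-g$, Proposition 3.1(i) yields

$$1=|b|+|F|_{x,\rho_i}\le|b|\big(1+|f_i|_{x,\rho_i}\big)+K(\rho/\rho_i)^\alpha .$$

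If the last term is at most $\frac12$, then $|b|\gtrsim1$ and we take $F_i=F/b$, so that $f_{i+1}=g/b$. If it exceeds $\frac12$, then $\rho\gtrsim\rho_i$ and we take $F_i=0$. In both cases $|F_i|_{x,\rho_i}\lesssim1$, and Proposition 3.1(i) gives $|f_{i+1}|_{x,\rho_{i+1}}\lesssim1$.

*The last step.* The map $J_{x,\rho_D}$ is injective on the $D$-dimensional space $V_D$. So there is $F_D\in V_D$ with the same jet at $x$ as $f_D$. This completes (5.3) and shows that $f(x)=\sum_{i=1}^DF_i(x)$. By Lemma 4.3(i), and because all the pairs are charged,

$$|f(x)|\lesssim\sum_{i=1}^DH_{R_i,i}(x)\le D\big(Z[a](x)+Z[a'](x)\big).$$

This proves Proposition 4.4. □

For Theorem 4.5, the choice $g=f$ in (4.9) gives $f^*\le f+C_0Z[\zeta]$. For any $g\in\mathcal F$ we have $\|f-g\|_\beta\le2$ and $f-g=(y-g)-\zeta$ in $L^2(\mu)$. Proposition 4.4 gives

$$g+C_0Z[y-g]\ge f-C_0Z[\zeta].$$

Taking the infimum over $g$ yields $f^*\ge f-C_0Z[\zeta]$. □

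### 5.4 Proof of Corollary 2.3

a) Apply Theorems 4.5 and 4.6 to $\ell(u)=\int u^p\,d\nu$. This gives

$$R_p(\nu)\asymp\Big(\int\mathbf E\,Z[\zeta](x)^p\,d\nu(x)\Big)^{1/p},$$

and $f^*$ attains this order. The same holds for $\nu=\delta_x$. So it remains to prove $R_p(\delta_x)\asymp\omega_x(\sqrt p)$, which is done by the argument of [3].

If $f\in\mathcal F$ and $\|f\|_\mu\le\sqrt p$, the laws of the data under $f$ and $-f$ have a common part of mass at least $2\bar\Phi(\sqrt p)$. Hence

$$R_p(\delta_x)\ge\big(2\bar\Phi(\sqrt p)\big)^{1/p}|f(x)|\gtrsim|f(x)|.$$

Conversely, by homogeneity $|f(x)|\le\omega_x(t)(\|f\|_\beta+\|f\|_\mu/t)$. Proposition 3.3 gives $v_x$ with

$$\|v_x\|_\mu\le\omega_x(t)/t,\qquad|f(x)-\langle v_x,f\rangle_\mu|\le\omega_x(t)\quad(f\in\mathcal F). \tag{5.6}$$

Take $t=\sqrt p$. Since $(\mathbf E|\xi_1|^p)^{1/p}\le\sqrt p$, the estimator $\langle v_x,y\rangle_\mu$ shows that $R_p(\delta_x)\le2\omega_x(\sqrt p)$.

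b) Let $\tau$ be the largest cost $t_i(Q)$ with $Q\in A_i(\zeta)$, and let $\tau=1$ if there is none. At a given $x$, each of the $M$ pieces of $Z[\zeta]$ involves at most one bump. Hence, for every $s>0$,

$$Z[\zeta](x)\le M\omega_x(\tau)\le M(1+\tau/s)\,\omega_x(s).$$

A cube of cost $t>1$ has a design point in its triple. By (4.4) there are therefore at most $3^dDk_0n$ pairs $(Q,i)$ of cost $t$. By (4.7) each has $\mathbf P(Q\in A_i(\zeta))\le e^{-t^2/8}$. A union bound gives $\mathbf E\tau\lesssim\sqrt{\log(n+1)}$. Take $s=\sqrt{\log(n+1)}$ and apply Theorem 4.5. □

### 5.5 Proof of Theorem 2.4 and of (2.5)

Carry out the construction of Section 4, up to Proposition 4.4, with $\mu=n\sigma^{-2}P$. If $f\in\mathcal F$ and $\|f\|_\mu\le1$, all the sets $A_i(f)$ are empty. Proposition 4.4 with $a=f$ and $a'=0$ therefore gives

$$\omega^P_x\le2C_0Z[0](x).$$

The function $Z[0]$ is a sum of $M/2$ pieces $\sum_R|\varphi_R|$, each with disjoint triples and $\|\varphi_R\|_\mu\le1$. For one such piece take the prior of Lemma 5.1, which does not depend on the design points. Apply that lemma conditionally on the design, with $t_R^2=\sigma^{-2}\sum_k\varphi_R(x_k)^2$. We have $\mathbf Et_R\le1$, and $\bar\Phi$ is convex and decreasing on $[0,\infty)$. Thus

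$$\mathbf E|T(x)-f(x)|\ge\bar\Phi(\tfrac12)\sum_R|\varphi_R(x)| .$$

Under the average of these priors, $\mathbf E|T(x)-f(x)|\gtrsim\omega_x^P$ for every $x$. Cauchy–Schwarz and integration against $\nu$ give the lower bound.

For the upper bound take $v_x$ as in (5.6), for the present $\mu$ and $t=1$, and put

$$T(x)=\sigma^{-2}\sum_kv_x(x_k)\,y_k .$$

Its mean is $\langle v_x,f\rangle_\mu$, so its bias is at most $\omega^P_x$. Since $|f|\le1$, its variance is at most $(1+\sigma^{-2})(\omega_x^P)^2$.

It remains to make $T$ measurable in $x$. The class $\mathcal F$ is equicontinuous, and $\omega^P_x$ is positive and continuous. So each $v_x$ serves, with the bounds in (5.6) doubled, on a neighbourhood of $x$. A countable cover by such neighbourhoods gives a Borel estimator. This proves Theorem 2.4. □

For (2.5), let $\chi$ be smooth, equal to $1$ on $[-1,1]^d$ and to $0$ outside $(-2,2)^d$. Consider the functions of $z=(z',z_d)$

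$$s^\beta\chi\big(4(z-x)/s\big)\qquad\text{and, if }h_j\ge s,\qquad z_d^{\,j}\,h_j^{\beta-j}\chi\big((z-(x',0))/h_j\big).$$

They have Hölder norm $\lesssim1$ and satisfy $n\int f^2\,dP\lesssim1$. Their values at $x$ are $s^\beta$ and $s^jh_j^{\beta-j}$. The terms of (2.5) with $h_j<s$ are at most $s^\beta$. This gives the lower bound.

Conversely, let $f\in\mathcal F$ with $n\int f^2\,dP\le1$, and put $g_j(z')=\partial_d^jf(z',0)$. Let $B\subset[0,1]^{d-1}$ be a cube of side $h$ containing $x'$. Use Taylor's formula and the equivalence of norms on polynomials, first in $z_d$ and then in $z'$. This gives

$$w^j\|g_j\|_{L^2(B)}\lesssim n^{-1/2}+w^\beta h^{(d-1)/2},\qquad|g_j(x')|\lesssim h^{-(d-1)/2}\|g_j\|_{L^2(B)}+h^{\beta-j}.$$

If $h_j<1$, the choice $h=h_j$ yields $|g_j(x')|\lesssim h_j^{\beta-j}+w^{\beta-j}$. If $h_j=1$ the same bound is trivial. Since $|f(x)|\lesssim s^\beta+\sum_js^j|g_j(x')|$ and $w\le s$, the upper bound follows. □
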